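\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\operatorname{smin}}

\begin{document}
\begin{frontmatter}

\title{Two critics suffice for safety-embedded HJB equations with regular equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Critic learning for safety-critical optimal control presumes that a smooth function solves the barrier-constrained Hamilton-Jacobi-Bellman (HJB) equation with a small Bellman error. When a compact safe set surrounds an obstacle, no such function exists. This paper proves that one additional critic is enough. We consider smooth control-affine systems with a quadratic cost, a strictly feasible barrier constraint on a compact safe set, a stabilizable linearization at the target, and a finite optimal cost. We also assume the generic condition that the linearizations at the other equilibria have no uncontrollable mode at zero. Then, for any numbers of states and inputs and any $\eps\in(0,1/2)$, there are two polynomials whose minimum has relative Bellman error at most $\eps$ on the whole safe set, including the switching surface. For the given model, the pair yields a safe self-triggered controller with a positive minimum inter-event time. This controller converges to the target from every safe state, at no more than $(1+\eps)/(1-2\eps)$ times the barrier-constrained optimal cost. The condition on the equilibria cannot be omitted: without it, no fixed number of critics suffices. The main result is an existence theorem. It does not bound the degrees or assert convergence of a learning law.
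\end{abstract}

\end{frontmatter}

\section{Introduction}
A controller for a safety-critical system should keep the state in a prescribed set, approach its target from every state of that set, and do so at nearly the least cost. Adaptive dynamic programming pursues the last goal by fitting a smooth function, the critic, to the Hamilton-Jacobi-Bellman (HJB) equation \cite{vl}. Control barrier functions \cite{ames} secure the first. The two can be combined by imposing the barrier condition inside the Hamiltonian \cite{almubarak,bb}. Shangguan et al.\ \cite{source} developed this approach for uncertain systems, with a robust control barrier function (RCBF), a single safety-embedded critic, and a self-triggered implementation. Their analysis, as is usual in this field, starts from a differentiable value function and a critic that approximates it with a small residual.

This starting point is lost when the safe set surrounds an obstacle. The optimal route must switch from one side of the obstacle to the other, and a continuous feedback cannot attract the whole safe set \cite{wilson,kr}. The associated trapping is a practical concern. The later work \cite{followup} observes that its avoidance by a safety-embedded formulation depends on what the critic learns, and adds a tangential excitation to reduce it. Smooth feedbacks can be nearly optimal on average over initial states \cite{kv1}, but this does not cover every state. Thus, before asking whether a critic converges, one must know whether the architecture contains a good critic at all.

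A natural remedy is to take the minimum of several smooth functions. This underlies max-plus methods \cite{mce}, nearly optimal patchy feedbacks \cite{ab,bp}, and structured networks for HJB equations \cite{dlm,jimenez}. The closest recent result is that of Kunisch and V\'asquez-Varas \cite{kv2}, who approximate semiconcave functions and their gradients by smoothed minima. In these constructions the number of functions grows with the accuracy or the dimension. Synergistic potentials \cite{mt} use very few functions to stabilize particular systems, without approximating the optimal cost. Some growth seems unavoidable, because in $\R^n$ as many as $n+1$ different optimal routes can tie at one state, and such a tie survives perturbations of the data.

We show that no growth is needed. The contributions are as follows.
\begin{enumerate}
\item Under standard well-posedness assumptions on a compact safe set and a generic rank condition at the equilibria, two polynomial critics attain arbitrarily small uniform Bellman error (Theorem~\ref{thm:main}). The system may be underactuated, and no differentiability of the value function or structure of its singular set is assumed. To our knowledge, this is the first such result with a number of functions that is independent of both the accuracy and the dimension.
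\item For the given model, a small Bellman error yields a self-triggered controller that is safe, convergent and nearly optimal from every safe state, with a positive minimum inter-event time (Theorem~\ref{thm:st}). This step adapts known arguments for relative residuals \cite{lr,liu} and sample-and-hold feedback \cite{clss}.
\item The main theorem is sharp in two respects (Theorem~\ref{thm:sharp}). One critic fails on every noncontractible safe set, by the classical obstruction. Without the rank condition, any prescribed number of critics can fail.
\end{enumerate}
The proof removes the states at which three genuinely different routes tie. Near them, the gradients are moved along a level set of the Hamiltonian, slowly on a logarithmic scale. The logarithmic cutoff is that of Gromov's local flexibility lemma \cite{gromov,bh}, and we also borrow a corrugation from convex integration \cite{gromov}. The new ingredients are the deformations in Lemmas~\ref{lem:cut}--\ref{lem:pivot}.

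\textbf{Notations.} Gradients are row vectors, $\|\cdot\|$ is the Euclidean norm, and $\B_r(x)$ is a closed ball. The segment between $p$ and $p'$ is $[p,p']$. Smooth means $C^\infty$. A cutoff is a smooth, compactly supported function with values in $[0,1]$. Given functions $w_i$, the index $i$ is \emph{active} at $x$ if $w_i(x)=\min_jw_j(x)$. The letter $C$ denotes constants that may change from line to line.

\section{Preliminaries and problem formulations}
\subsection{RCBF-constrained HJB equation}
Consider the system
\begin{equation}\label{sys}
\dot x=F(x,u):=\zeta(x)+\rho(x)u,\qquad x\in\R^n,\quad u\in\R^m.
\end{equation}
In \cite{source} the drift contains a parameter, which we fix at its true value or at an estimate. The safe set is $\D=\{x:s(x)\ge0\}$, and the RCBF constraint is
\begin{equation}\label{rcbf}
\nu(x,u):=\nabla s(x)F(x,u)+\alpha s(x)-\Xi(x)\ge0,
\end{equation}
with gain $\alpha>0$ and compensation term $\Xi\ge0$. The functions $\zeta,\rho,s,\Xi$ are smooth on $\R^n$. A control in $L^2_{\rm loc}$ is admissible if \eqref{rcbf} holds almost everywhere along its trajectory. Then $\dot s\ge-\alpha s$, so $\D$ is forward invariant. For $Q,R\succ0$ put
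\[
q(x)=x^\top Qx,\qquad l(x,u)=q(x)+\tfrac12u^\top Ru,\qquad \mathcal J=\int_0^\infty l(x,u)\,dt.
\]
The safety-embedded value function $V(x)$ is the infimum of $\mathcal J$ over the admissible controls from $x$.

\begin{assumption}\label{as1}
(a) $\D$ is compact, and for each $x\in\D$ some $u$ has $\nu(x,u)>0$. (b) $\zeta(0)=0$, $\nu(0,0)>0$, and $(\nabla\zeta(0),\rho(0))$ is stabilizable. (c) $V$ is finite on $\D$.
\end{assumption}

\begin{assumption}[Regular equilibria]\label{as2}
If $x\in\D\setminus\{0\}$ and $F(x,u)=0$, then $\operatorname{rank}[\,\partial_xF(x,u)\ \ \rho(x)\,]=n$.
\end{assumption}

\begin{remark}
Assumption~\ref{as2} excludes an uncontrollable mode at zero. It holds for fully actuated systems, for stabilizable linear systems, and for mechanical systems with an independent actuator for each degree of freedom. It is also generic. The map $(x,u,L)\mapsto F(x,u)+Lx$ is a submersion for $x\ne0$, so by parametric transversality the assumption holds for the drift $\zeta(x)+Lx$ with almost every matrix $L$.
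\end{remark}

Since $\nu$ is affine in $u$, a partition of unity gives a smooth feedback $k_0$, vanishing near the origin, with
\begin{equation}\label{k0}
\nu(x,k_0(x))\ge\nu_0>0
\end{equation}
on a compact neighborhood $\D_1$ of $\D$. For $x\in\D_1$ let $\mathcal U(x)=\{u:\nu(x,u)\ge0\}$ and
\[
H(x,p)=\min_{u\in\mathcal U(x)}\{l(x,u)+pF(x,u)\}.
\]
The constrained HJB equation is $H(x,\nabla V)=0$. The unique minimizer is the safety-embedded controller $u^*(x,p)=R^{-1}(\lambda\nabla s\,\rho-p\rho)^\top$, where $\lambda\ge0$ is the Lagrange multiplier of \eqref{rcbf}. Define the convex cone and the subspace
\[
\mathcal R_x=\{e:eF(x,u)\ge0\ \ \forall u\in\mathcal U(x)\},\qquad
\mathcal N_x=\{e:e\zeta(x)=0,\ e\rho(x)=0\}.
\]
We use two elementary properties.
\begin{itemize}
\item[(P1)] $H$ is continuous. It is concave and differentiable in $p$, with $\partial_pH=F(x,u^*)$. It has the form $p\zeta(x)+H_0(x,p\rho(x))$ with $H_0$ continuous, and $\|u^*\|\le C(\|x\|+\|p\rho\|)$.
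\item[(P2)] If $e\in\mathcal R_x$, then $H(x,p+\mu e)$ is nondecreasing in $\mu$. Otherwise it tends to $-\infty$ as $\mu\to\infty$, locally uniformly in $(x,p,e)$. Moreover, $\mathcal R_x\cap(-\mathcal R_x)=\mathcal N_x$.
\end{itemize}
Property (P1) follows from strong convexity in $u$, from \eqref{k0}, and from comparison with $k_0$. For (P2), if $e\notin\mathcal R_x$, some $u$ has $eF(x,u)<0$ and $\nu(x,u)>0$, and both inequalities persist nearby. The last assertion holds because $\mathcal U(x)$ has interior points.

\begin{lemma}\label{lem:V}
Under Assumption~\ref{as1}, $V$ is locally Lipschitz on an open set $\mathcal X$ with $\D\subset\mathcal X\subset\D_1$. It is smooth near a ball $\B_{3r_0}(0)\subset\D$, and $\nabla V(0)=0$. If $\varphi\in C^1$ and $V-\varphi$ has a local minimum at $y\in\mathcal X$, then $H(y,\nabla\varphi(y))=0$.
\end{lemma}
The last property goes back to Barron and Jensen \cite{bj}. A proof is given in \ref{app}. From now on $\B=\B_{r_0}(0)$.

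\subsection{Critic approximation problem}
\begin{definition}
A \emph{family of $k$ critics} consists of $v_1,\dots,v_k\in C^2(\R^n)$ such that $\nabla v_i(0)=0$ and $\hat V:=\min_iv_i$ vanishes at the origin. Its relative Bellman error is
\[
\mathcal E=\sup\left\{\frac{|H(x,\nabla v_i(x))|}{q(x)}:\ x\in\D\setminus\{0\},\ i\text{ active at }x\right\}.
\]
\end{definition}
No exceptional set is allowed. On a switching surface, every active critic must have a small error.

\begin{problem}
Find the least $k$ for which families of $k$ critics attain arbitrarily small $\mathcal E$.
\end{problem}
This raises three questions: (a) how many critics suffice; (b) what a small $\mathcal E$ guarantees under sampled control; (c) when more critics are necessary. The next three sections answer them in turn.

\section{Approximation by two critics}
This section answers question (a).

\begin{thm}\label{thm:main}
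Suppose that Assumptions~\ref{as1} and \ref{as2} hold. For every $\eps>0$ there is a family of two polynomial critics with $\mathcal E\le\eps$.
\end{thm}

\subsection{Reduction to three functions}
It is convenient to work with absolute errors. Let $X\subset\D$ be compact. Finitely many functions $w_i\in C^1(\R^n)$ form an \emph{$\eps$-family on $X$} if $\nabla w_i=\nabla V$ on $\B$ for all $i$, and
\begin{equation}\label{fam}
|H(x,\nabla w_i(x))|<\eps\quad\text{whenever $x\in X$ and $i$ is active at $x$}.
\end{equation}
By compactness, \eqref{fam} persists under $C^1$-small perturbations. It also extends to all $i$ with $w_i(x)\le\min_jw_j(x)+\eta$, for some $\eta>0$.

\begin{lemma}\label{lem:finite}
For every $\eps>0$ there is a smooth $\eps$-family on $\D$.
\end{lemma}
\begin{proof}
Let $\D'\subset\mathcal X$ be a compact neighborhood of $\D$, on which $V$ is $L$-Lipschitz. For $y\in\D'$ put $w_y(x)=V(y)+\|x-y\|^2/(2\kappa)$. Let $x\in\D$, and let $y$ minimize $w_y(x)$. Then $\|x-y\|\le2L\kappa$, so $y$ is interior to $\D'$ for small $\kappa$. Lemma~\ref{lem:V} gives $H(y,p)=0$ for $p=\nabla w_y(x)$, and $\|p\|\le2L$. If $x\in\B_{2r_0}(0)$, then also $p=\nabla V(y)$. Hence, uniformly as $\kappa\to0$,
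\[
w_y(x)-V(x)\to0,\qquad H(x,p)\to0,\qquad p-\nabla V(x)\to0\ \text{ on }\B_{2r_0}(0).
\]
For each fixed $\kappa$, restrict $y$ to a sufficiently dense finite subset of $\D'$. By compactness, these estimates then hold for all active indices with an arbitrarily small additional error. Finally, replace $w_y$ by $\chi V+(1-\chi)w_y$, where the cutoff $\chi$ equals $1$ on $\B$ and is supported in $\B_{2r_0}(0)$. Active indices are unchanged where $\chi<1$. On $\B_{2r_0}(0)$ the active gradients tend uniformly to $\nabla V$. A small $\kappa$ therefore gives \eqref{fam}.
\end{proof}

\begin{proposition}\label{prop}
Let $(w_0,w_1,w_2)$ be a smooth $\eps$-family on a compact set $X\subset\D$. For every $\eta>0$ there is a smooth $\eps$-family $(v_1,v_2)$ on $X$ with $|\min_iv_i-\min_iw_i|<\eta$ on $\D$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Proposition~\ref{prop}]
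Let $\eps'=\eps\min_{\|x\|\ge r_0}q(x)$. Take a smooth $\eps'$-family on $\D$ with at least three members and minimum $W$. Choose $\eta>0$ so that the bound in \eqref{fam} holds whenever $w_i\le W+\eta$. Let $W'$ be the minimum of three of the members. They form an $\eps'$-family on $X=\{x\in\D:W'\le W+\eta\}$. Replace them by the pair of Proposition~\ref{prop}. This pair is inactive on $\D\setminus X$. Any other member that is now active satisfies $w_i\le W+\eta$. We thus obtain an $\eps'$-family on $\D$ with one member fewer. By Lemma~\ref{lem:finite} and induction, there is one with two members.

Approximate both members within $\delta$ in $C^2$, on a ball containing $\D$, by polynomials $v_1,v_2$ with $\nabla v_i(0)=0$. For small $\delta$, the bound $\eps'\le\eps q(x)$ persists on $\D\setminus\B$. On $\B$ we have $\|\nabla v_i-\nabla V\|\le C\delta\|x\|$, so (P1) gives $|H(x,\nabla v_i)|\le C\delta\|x\|^2\le\eps q(x)$. Subtracting a common constant completes the proof.
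\end{proof}

\subsection{Junctions and slow deformations}
It remains to prove Proposition~\ref{prop}. We modify the triple several times, and the following notation always refers to the current triple:
\begin{gather*}
g=w_1-w_0,\qquad f=w_2-w_0,\qquad p_i=\nabla w_i(x),\qquad a_i=p_i\rho(x),\\
b_j(x)=\max_{p\in[p_0,p_j]}H(x,p),\qquad b=\min\{b_1,b_2\}.
\end{gather*}
The sets of junctions, blocked junctions and degenerate junctions are
\begin{align*}
S&=\{x\in X:f(x)=g(x)=0\},\qquad S_b=\{x\in S:b(x)\ge\eps\},\\
S_d&=\{x\in S:\nabla f,\nabla g\text{ are linearly dependent modulo }\mathcal N_x\}.
\end{align*}
All three are compact, and $S_b\cap\B=\emptyset$. If a compact set misses $S_b$, or misses $S_b\cap S_d$, it still does so after a $C^1$-small perturbation of the triple. If $b_1(x)$ exceeds both $H(x,p_0)$ and $H(x,p_1)$, then $H$ is not monotone on $[p_0,p_1]$. By (P1) and (P2),
\begin{equation}\label{edge}
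\pm\nabla g\notin\mathcal R_x,\qquad \nabla g\,\rho\ne0.
\end{equation}
The same holds for $b_2$ and $f$.

Where $b_j<\eps$, the corner between $w_0$ and $w_j$ can be rounded off within the error budget. The aim is therefore to make $S_b$ empty. Then $w_0$ can be merged with $w_1$ in some places and with $w_2$ in others.

For $\delta>0$ choose a smooth $\tau_\delta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|r\tau_\delta'(r)|\le\delta$. A slowly varying function of $\log r$ has these properties. Let $\chi$ be a cutoff, $y$ a $C^1$ column vector function near its support, and $c(x,t)$ a smooth row vector with $c(x,0)=0$. Put $t_\delta=\chi\,\tau_\delta(\|y\|)$. Since $\|y\|\,\|\nabla t_\delta\|=O(\delta)$, we have, uniformly in $x$,
\begin{equation}\label{slow}
c(x,t_\delta)y=O(\delta),\qquad \nabla[c(x,t_\delta)y]=c(x,t_\delta)\nabla y+O(\delta).
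\end{equation}
Thus gradients can travel a fixed distance along a prescribed path while values hardly change.

\subsection{Removing degenerate junctions}
At a degenerate junction, the plane of the three gradients leaves no room to move them together. The next lemma supplies another direction, using a hypersurface that is crossed by the drift and is nearly tangent to the inputs.

\begin{lemma}\label{lem:cut}
For each $A>0$ there are $\sigma_0,C_0>0$, depending only on $A$, $\eps$ and the problem data, with the following property. Let $(w_0,w_1,w_2)$ be an $\eps$-family on $X$ with $\|a_i\|\le A$ on $X$. Let $Z\subset X$ be compact, let $0<\sigma\le\sigma_0$, and let $z$ be smooth near $Z$ with
\begin{equation}\label{hor}
z=0,\qquad\nabla z\,\zeta\le-\tfrac34,\qquad\|\nabla z\,\rho\|\le\sigma\qquad\text{on }Z.
\end{equation}
For every $\eta>0$ there is an $\eps$-family $(w_i')$ on $X$, equal to $(w_i)$ outside any prescribed neighborhood of $Z$, such that
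\begin{itemize}
\item[(i)] $|w_i'-w_i|\le\eta$, and the sets $S$ and $S_d$ are unchanged;
\item[(ii)] $b'\le b+\eta$ on $X$, and $b'<\eps$ on $S_d\cap Z$;
\item[(iii)] $\max_i\|a_i'\|\le\max_i\|a_i\|+C_0\sigma$ at each point of $X$.
\end{itemize}
\end{lemma}
\begin{proof}
By (P1) there is $\Lambda>0$ with $\|u^*(x,p)\|\le\Lambda$ whenever $x\in\D$ and $\|p\rho\|\le A$. Put $\sigma_0=1/(4\Lambda)$. Choose $0<\eps_1<\eps_2<\eps$ with $|H(x,p_i)|<\eps_1$ on $S$ for all $i$. We may assume $\eta<\eps-\eps_2$. Let $Z_1=\{x\in S_d\cap Z:b\ge\eps_2\}$, a compact set disjoint from $\B$.

Fix $x\in Z_1$. By \eqref{edge}, $\nabla f-c\nabla g\in\mathcal N_x$ for a scalar $c$ that is continuous in $x$. Define the concave functions
\[
\varphi(\beta,\gamma)=H(x,p_0+\beta\nabla z+\gamma\nabla g),\qquad h(\beta)=\max_{\gamma\in\R}\varphi(\beta,\gamma).
\]
The maximum exists by \eqref{edge} and (P2). The interval $\{\gamma:\varphi(0,\gamma)\ge\eps_1\}$ meets both $[0,1]$ and the segment from $0$ to $c$, but contains none of $0,1,c$. Hence $c>0$, the interval lies in $(0,\min\{1,c\})$, and $h(0)=b(x)$. The form of $H$ in (P1) gives
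\[
h(0)\le h_*:=\eps+2\max\{|H_0(x',a)|:x'\in\D,\ \|a\|\le A\}.
\]
For $\bar\gamma\in[0,\max\{1,c\}]$, the minimizer at $p_0+\bar\gamma\nabla g$ has norm at most $\Lambda$. Thus \eqref{hor} gives $\partial_\beta\varphi(0,\bar\gamma)\le-1/2$, and by concavity
\begin{equation}\label{tangent}
\varphi(\beta,\gamma)\le\varphi(0,\bar\gamma)-\beta/2+(\gamma-\bar\gamma)\,\partial_\gamma\varphi(0,\bar\gamma),\qquad\beta\ge0.
\end{equation}
Taking $\bar\gamma$ to be a maximizer yields $h(\beta)\le h(0)-\beta/2$. So $h$ is strictly decreasing on $[0,\infty)$, and $h(\beta^*)=\eps_1$ for a unique $\beta^*\in(0,2h_*]$.

For $t\in[0,1]$ put $\beta=t\beta^*$. Let $\gamma_0$ be the smaller root of $\varphi(\beta,\cdot)=H(x,p_0)$. For $j=1,2$, let $\gamma_j$ be the larger root of $\varphi(\beta,\cdot)=H(x,p_j)$. Each of these levels lies strictly below $h(\beta)$, so $\beta$ and the roots are continuous on $Z_1\times[0,1]$. At $t=0$ the roots are $0,1,c$. Inequality \eqref{tangent} with $\bar\gamma=0,1,c$ gives
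\[
0\le\gamma_0<\gamma_1\le1,\qquad\gamma_0<\gamma_2\le c.
\]
Set $\mu_1=\gamma_1-\gamma_0$, $\mu_2=(\gamma_2-\gamma_0)/c$, and
\[
P_0=p_0+\beta\nabla z+\gamma_0\nabla g,\qquad P_1=P_0+\mu_1\nabla g,\qquad P_2=P_0+\mu_2\nabla f.
\]
Modulo $\mathcal N_x$, $P_i=p_0+\beta\nabla z+\gamma_i\nabla g$. Consequently:
\begin{itemize}
\item $H(x,P_i)=H(x,p_i)$ for all $t$;
\item the maximum of $H$ on $[P_0,P_j]$ is $h(t\beta^*)\le b(x)$, and it equals $\eps_1$ at $t=1$;
\item $P_i\rho$ is within $2h_*\sigma$ of the convex hull of $a_0,a_1,a_2$.
\end{itemize}

Approximate $(\beta,\gamma_0,\mu_1,\mu_2)$ uniformly on $Z_1\times[0,1]$ by smooth functions on $\R^n\times[0,1]$, keeping $\mu_j>0$ and the value $(0,0,1,1)$ at $t=0$. Take a cutoff $\chi$ equal to $1$ on $Z_1$ and supported very near $Z_1$. Evaluate the coefficients at $t=\chi\,\tau_\delta(\|(z,g,f)\|)$, and define
\[
w_0'=w_0+\beta z+\gamma_0g,\qquad w_1'=w_0'+\mu_1g,\qquad w_2'=w_0'+\mu_2f.
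\]
The new differences are $\mu_1g$ and $\mu_2f$, so $S$ and $S_d$ are unchanged. Nothing changes outside the support of $\chi$. Choose the approximation, then the support, then $\delta$ sufficiently fine. By \eqref{slow}, the values change by at most $\eta$. At each point of the support, the old and new gradients are as close as we wish to $p_i$ and $P_i$, taken at a nearby point of $Z_1$ and some $t$. On $Z_1$ itself, $t=1$. The three properties above now give \eqref{fam}, $b'\le b+\eta$, $b'<\eps$ on $Z_1$, and (iii) with $C_0=2h_*+1$. On the rest of $S_d\cap Z$ we have $b'<\eps_2+\eta<\eps$.
\end{proof}

The set $S_d$ need not lie on hypersurfaces satisfying \eqref{hor}. A corrugation of $w_2$ places it on them.

\begin{lemma}\label{lem:deg}
Every smooth $\eps$-family $(w_0,w_1,w_2)$ on $X$ can be approximated uniformly by smooth $\eps$-families on $X$ with $S_b\cap S_d=\emptyset$.
\end{lemma}
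\begin{proof}
\emph{Step 1: equilibria.} Let $E=\{x\in\D\setminus\{0\}:\zeta(x)\in\operatorname{range}\rho(x)\}$. For $J\subset\{1,\dots,m\}$ let $\rho_J$ consist of the columns indexed by $J$. Let $E_J$ be the set of $(x,u)$, with $u$ supported in $J$, for which
\[
F(x,u)=0,\qquad\operatorname{rank}\rho_J(x)=|J|,\qquad\operatorname{rank}[\,\partial_xF\ \ \rho_J\,]=n.
\]
This is a manifold of dimension $|J|$. By Assumption~\ref{as2}, each $x\in E$ is the projection of a point of some $E_J$: choose a maximal independent set of columns.

Put $y=(g,f)^\top$. For $(x,u)\in E_J$ and a unit row vector $\ell\in\R^2$, the conditions
\begin{equation}\label{sard}
y(x)+c+Lx=0,\qquad \ell\,(\nabla y(x)+L)\rho_J(x)=0
\end{equation}
are $2+|J|$ independent affine equations in $(c,L)\in\R^2\times\R^{2\times n}$. Their solutions $(x,u,\ell,c,L)$ form a manifold of dimension
\[
(|J|+1)+(2+2n)-(2+|J|)=2n+1.
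\]
Its projection to the $(2n+2)$-dimensional space of $(c,L)$ has measure zero. Choose a small $(c,L)$ outside these finitely many null sets. Add $\chi\cdot(c+Lx)$ to $(w_1,w_2)^\top$, where the cutoff $\chi$ equals $1$ near $S_b$ and vanishes on $\B$. The new $S_b$ lies in the interior of $\{\chi=1\}$. A point of $S_b\cap S_d\cap E$ would solve \eqref{sard}, so this intersection is now empty.

\emph{Step 2: localization.} Put $A=1+\max_i\max_X\|a_i\|$, and take $\Lambda,\sigma_0,C_0$ from Lemma~\ref{lem:cut} and its proof. Fix $0<\sigma\le\sigma_0$ with $2\cdot3^nC_0\sigma\le1/2$. At each point of $S_b\cap S_d$, Step~1 gives a covector $e$ with $e\zeta=-1$ and $e\rho=0$. Take a grid of closed cubes, and let $I_1,\dots,I_N$ be those meeting $S_b\cap S_d$. Let $3I_j$ be the concentric open cube with three times the side. By compactness, if the grid is fine enough, each $3I_j$ misses $\B$ and has a constant covector $e_j$ with
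\[
e_j\zeta<-\tfrac78,\qquad\|e_j\rho\|<\sigma/2\qquad\text{on }3I_j.
\]
Let $Y_0$ be the part of $X$ covered by the other cubes, and put $Y_j=Y_{j-1}\cup I_j$. These sets are compact, and $Y_0$ misses $S_b\cap S_d$.

We show that if $Y_{j-1}$ misses $S_b\cap S_d$, then a modification inside $3I_j$ makes $Y_j$ miss it. The modification consists of two applications of Lemma~\ref{lem:cut} and of arbitrarily $C^1$-small perturbations. Each point lies in at most $3^n$ of the cubes $3I_j$. By (iii) and the choice of $\sigma$, the bound $\|a_i\|\le A$ can therefore be kept throughout the induction.

\emph{Step 3: corrugation.} Near the compact set $\Gamma=S_b\cap S_d\cap I_j$ we have $\nabla g\,\rho\ne0$. Let $\bar u(x)$ be the solution of $\nabla g\,F(x,u)=0$ of least norm. It is smooth there. Put $G=F(x,\bar u(x))$. At a point of $\Gamma$, the function $H$ has an interior maximum on $[p_0,p_1]$. By (P1), the minimizer $u^*$ at that maximum solves the same equation. Hence $\|\bar u\|\le\Lambda$ and $e_jG<0$ on $\Gamma$. Choose a compact neighborhood $U\subset3I_j$ of $\Gamma$ near which $G$ is defined and $e_jG<0$. Choose a cutoff $\chi$ supported in $3I_j$ and equal to $1$ near $U$.

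Let $\phi$ be a $C^1$ periodic function whose derivative is the triangle wave
\[
\phi'(r)=(-1)^k(r-2k),\qquad r\in[2k-1,2k+1],\quad k\in\mathbb Z.
\]
Add $\delta\kappa\,\chi(x)\phi(e_jx/\kappa)$ to $w_2$, where $0<\kappa\le1$. This perturbation is $O(\delta)$ in $C^1$, uniformly in $\kappa$. Fix $\delta>0$ so small that we still have an $\eps$-family and that $S_b\cap S_d$ misses the compact set
\[
Y'=Y_{j-1}\cup(I_j\setminus\operatorname{int}U).
\]
Let $x\in U$ belong to the new $S_d$. Since $\nabla g\notin\mathcal N_x$ and $\nabla g\,G=0$, the new $\nabla f$ annihilates $G$. In terms of the unperturbed $f$, this says
\[
\phi'(e_jx/\kappa)=\psi(x):=-\frac{\nabla f\,G}{\delta\,e_jG}.
\]
The function $\psi$ is smooth near $U$ and independent of $\kappa$. Thus $x$ lies in one of the sets
\[
Z_k=\{x\in U\cap X:z_k(x)=0\},\qquad z_k=e_jx-2k\kappa-(-1)^k\kappa\psi.
\]
Since $\nabla z_k=e_j+O(\kappa)$ uniformly in $k$, a small $\kappa$ ensures \eqref{hor}. Only finitely many $Z_k$ are nonempty, and those of equal parity are disjoint.

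Apply Lemma~\ref{lem:cut} to the union of the even $Z_k$, with $z=z_k$ near $Z_k$, and then to the union of the odd ones. The set $S_d$ does not change. By (ii) with small $\eta$, the inequality $b<\eps$ persists on $S_d\cap Y'$, and on the even sets during the second application. Hence $S_b\cap S_d$ misses $Y'\cup U\supset Y_j$. A $C^1$-small perturbation inside $3I_j$ restores smoothness and preserves this property. The induction ends with $Y_N\supset X$, and every change in the values can be made arbitrarily small.
\end{proof}

\subsection{Removing the remaining junctions}
We now move $p_1$ or $p_2$ toward $p_0$, around the convex set
\[
K_x=\{p:H(x,p)\ge\eps\}.
\]
Which of the two can move depends on $x$, so both movements are carried out at once.

\begin{lemma}\label{lem:pivot}
Every smooth $\eps$-family $(w_0,w_1,w_2)$ on $X$ with $S_b\cap S_d=\emptyset$ can be approximated uniformly by smooth $\eps$-families on $X$ with $S_b=\emptyset$.
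\end{lemma}
\begin{proof}
Put $d_1(t)=(1-t)\nabla g-t\nabla f$ and $d_2(t)=(1-t)\nabla f-t\nabla g$. For $j=1,2$, let $O_j$ be the set of $x\in\mathcal X\setminus\B$ such that
\begin{itemize}
\item[(a)] $|H(x,p_i)|<\eps$ for $i=0,1,2$;
\item[(b)] $d_j(t)\notin\mathcal R_x$ for all $t\in[0,1]$;
\item[(c)] $p_0+\mu d_j(0)\notin K_x$ for all $\mu\ge1$;
\item[(d)] $p_0+\mu d_j(1)\notin K_x$ for all $\mu\ge0$.
\end{itemize}
These sets are open by (P2). We claim that they cover $S_b$. At $x\in S_b$, both segments $[p_0,p_j]$ meet $K_x$ and their endpoints do not. So (a) holds, and convexity gives (c) and (d) for both $j$. Suppose that (b) fails for both. Since $d_2(1-t')=-d_1(t')$, there are $t,t'\in[0,1]$ with $d_1(t),-d_1(t')\in\mathcal R_x$. Then
\[
(t'-t)\nabla f=(1-t')d_1(t)-(1-t)d_1(t')\in\mathcal R_x,
\]
and \eqref{edge} forces $t=t'$. By (P2), $d_1(t)\in\mathcal N_x$, so $x\in S_d$. This contradiction proves the claim.

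For $(x,t)\in O_j\times[0,1]$, consider the numbers $\mu>0$ such that
\[
H(x,p_0+\mu d_j(t))>-\eps,\qquad p_0+\mu'd_j(t)\notin K_x\quad\text{for all }\mu'\ge\mu.
\]
They form an interval, by (a) and concavity. It is nonempty, because $H$ tends to $-\infty$ along the ray and any $\mu$ just before the crossing of $-\eps$ qualifies. The conditions are open in $(x,t,\mu)$ by (P2), and $\mu=1$ qualifies at $t=0$. A partition of unity gives a smooth selection $\mu_j(x,t)$ with $\mu_j(x,0)=1$. The covector $P_j(x,t)=p_0+\mu_j(x,t)d_j(t)$ then satisfies $|H(x,P_j)|<\eps$.

Choose cutoffs $\chi_j$ supported in $O_j$ with $\max\{\chi_1,\chi_2\}=1$ on $S_b$. Put $t_j=\chi_j\tau_\delta(\|(g,f)\|)$. Keep $w_0$, and define
\begin{align*}
w_1'&=w_0+\mu_1(x,t_1)\,[(1-t_1)g-t_1f],\\
w_2'&=w_0+\mu_2(x,t_2)\,[(1-t_2)f-t_2g].
\end{align*}
Outside the support of $\chi_j$ we read this as $w_j'=w_j$ and $P_j(x,0)=p_j$. By \eqref{slow}, $w_j'=w_j+O(\delta)$ and $\nabla w_j'=P_j(x,t_j)+O(\delta)$. Together with (a), this shows that the new triple is a smooth $\eps$-family for small $\delta$.

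Suppose that it has blocked junctions $x_\delta$ along a sequence $\delta\to0$. Pass to a subsequence with $x_\delta\to x\in S$ and $t_j(x_\delta)\to\bar t_j\le\chi_j(x)$. Both segments $[p_0,P_j(x,\bar t_j)]$ meet $K_x$. Hence $\bar d_j=d_j(\bar t_j)$ belongs, for $j=1,2$, to
\[
\mathcal C=\{\mu(p-p_0):\mu>0,\ p\in K_x\}.
\]
This is a convex cone that does not contain $0$. With $\Delta=1-\bar t_1-\bar t_2$, direct calculation gives
\begin{equation}\label{comb}
(1-\bar t_2)\bar d_1+\bar t_1\bar d_2=\Delta\nabla g,\qquad
\bar t_2\bar d_1+(1-\bar t_1)\bar d_2=\Delta\nabla f.
\end{equation}

If $\Delta=0$, then $\bar d_1=-\bar d_2$, which is impossible in $\mathcal C$.

If $\Delta<0$, then $\bar t_1,\bar t_2>0$, so $x\in O_1$. By \eqref{comb}, $-\nabla f\in\mathcal C$, which contradicts (d).

If $\Delta>0$, then $\nabla g,\nabla f\in\mathcal C$ by \eqref{comb}. It follows that $[p_0,p_j]$ meets $K_x$ for both $j$. This is immediate if $\bar t_j=0$, and follows from (c) otherwise. Thus $x\in S_b$. At $x_\delta$, the equations $w_1'=w_2'=w_0$ form a linear system in $(g,f)$ with determinant $\mu_1\mu_2(1-t_1-t_2)$, which is nonzero for small $\delta$. So $f=g=0$ at $x_\delta$, and $t_j(x_\delta)=\chi_j(x_\delta)$. Therefore $\max_j\bar t_j=\max_j\chi_j(x)=1$, contradicting $\Delta>0$.
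\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By Lemmas~\ref{lem:deg} and \ref{lem:pivot}, we may assume $S_b=\emptyset$. For $j=1,2$ let
\[
X_j=\{x\in X:\ 0\text{ and }j\text{ are active at }x,\ b_j(x)\ge\eps\}.
\]
The compact sets $X_1,X_2,\B$ are pairwise disjoint. Choose a smooth, compactly supported $\psi$ equal to $1$, $-1$ and $0$ on them, respectively. With $\smin(r,r')=-\delta^2\log(e^{-r/\delta^2}+e^{-r'/\delta^2})$, define
\[
v_1=\smin(w_1,w_0+\delta\psi),\qquad v_2=\smin(w_2,w_0-\delta\psi).
\]
Then $\min_iv_i=\min_iw_i+O(\delta)$, and $\nabla v_i=\nabla V$ on $\B$. Suppose that $v_1$ is active at points $x_\delta\to x\in X$ as $\delta\to0$. At these points
\[
\nabla v_1=(1-\theta)\nabla w_1+\theta\nabla(w_0+\delta\psi),\qquad\theta\in(0,1),
\]
and we may assume $\theta\to\bar\theta$. If $\bar\theta<1$, then $w_1=v_1+O(\delta^2)$, so $1$ is active at $x$. If $\bar\theta>0$, then
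\[
w_0+\delta\psi=v_1+O(\delta^2)\le v_2+O(\delta^2)\le w_0-\delta\psi+O(\delta^2).
\]
So $0$ is active at $x$ and $\psi(x)\le0$, which gives $x\notin X_1$. The limit of $\nabla v_1(x_\delta)$ is therefore an active gradient, or lies on a segment $[p_0,p_1]$ with active endpoints and $b_1<\eps$. In either case $|H|<\eps$ at the limit, the lower bound following from concavity. The same argument applies to $v_2$. By compactness, $(v_1,v_2)$ is an $\eps$-family on $X$ for small $\delta$.
\end{proof}

\section{Self-triggered mechanism}
This section answers question (b). Let $(v_i)$ be a family of critics with $\mathcal E\le\eps$, where $0<\eps<1/2$. Let $M\ge1$ bound their Hessians on the convex hull of $\D$. At a triggering instant $t_j$, measure $x_j=x(t_j)$, select any active index $i$, and hold the input
\begin{equation}\label{ctrl}
u_j=(1-\eta)\,u^*(x_j,\nabla v_i(x_j))+\eta\,k_0(x_j),\qquad\eta=c_1\eps/M.
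\end{equation}
Let $t_{j+1}$ be the largest time not exceeding $t_j+1$ such that
\begin{equation}\label{trig}
\nu(x,u_j)\ge0,\qquad l(x,u_j)+\nabla v_i(x)F(x,u_j)\le2\eps\,q(x)
\end{equation}
hold on $[t_j,t_{j+1}]$ along the solution of \eqref{sys} from $x_j$. The two conditions play the roles of the safety and stability thresholds of \cite{source}. They determine $t_{j+1}$ from $x_j$ and the model.

\begin{thm}\label{thm:st}
Under Assumption~\ref{as1}, there are $c_1,c_2>0$, depending only on the problem data, such that the following holds. From every $x_0\in\D$, the controller \eqref{ctrl}--\eqref{trig} is admissible, keeps $x(t)$ in $\D$, and gives $x(t)\to0$. Moreover, $t_{j+1}-t_j\ge c_2\eps/M^3$ for all $j$, and
\begin{equation}\label{cert}
V(x_0)\le\mathcal J\le\frac{\hat V(x_0)}{1-2\eps}\le\frac{1+\eps}{1-2\eps}\,V(x_0).
\end{equation}
\end{thm}
\begin{proof}
If $x_j=0$, then $u_j=0$ and the state stays at the origin. Let $x_j\ne0$, and put
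\[
\Phi(x)=l(x,u_j)+\nabla v_i(x)F(x,u_j)-2\eps q(x).
\]
We have $\|\nabla v_i(x)\|\le M\|x\|$, so $\|u_j\|\le CM\|x_j\|$ by (P1). By \eqref{k0} and convexity in $u$,
\[
\nu(x_j,u_j)\ge\eta\nu_0,\qquad
\Phi(x_j)\le-\eps q(x_j)+C\eta M\|x_j\|^2\le-\tfrac12\eps q(x_j),
\]
if $c_1$ is small. As long as \eqref{trig} holds, the state remains in $\D$. For a time of order $1/M$ it also satisfies $\|x\|\le2\|x_j\|$ and $\|\dot x\|\le CM\|x_j\|$. Hence $|\dot\nu|\le CM^2$ and $|\dot\Phi|\le CM^3\|x_j\|^2$. Both conditions therefore last for at least $c_2\eps/M^3$. This proves the inter-event bound, admissibility and safety.

Since $\hat V\le v_i$ with equality at $x_j$, the second condition in \eqref{trig} gives
\[
\hat V(x_{j+1})\le\hat V(x_j)-(1-2\eps)\int_{t_j}^{t_{j+1}}l\,dt.
\]
As $\hat V$ is bounded on $\D$, the cost is finite. As $\dot x$ is bounded, Barbalat's lemma gives $x(t)\to0$. Summing over $j$ yields $(1-2\eps)\mathcal J\le\hat V(x_0)$.

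Finally, consider any admissible trajectory of finite cost from $x_0$. For almost every $t$ and an active index $i$,
\[
\tfrac{d}{dt}\hat V=\nabla v_i\,F\ge H(x,\nabla v_i)-l\ge-(1+\eps)l.
\]
Integrating up to times at which $x\to0$ gives $\hat V(x_0)\le(1+\eps)V(x_0)$.
\end{proof}

\begin{remark}
The margins in this proof also absorb a drift error of size at most $c_3\eps\|x\|/M$, for a small constant $c_3$. With the fixed sampling period $c_2\eps/M^3$ and a smaller $c_2$, safety, convergence and the bound $\mathcal J\le\hat V(x_0)/(1-2\eps)$ then hold for the perturbed plant. A sufficiently accurate identified model can thus be used.
\end{remark}

\section{Sharpness}
This section answers question (c).

\begin{thm}\label{thm:sharp}
(i) Suppose that Assumption~\ref{as1} holds and that $\D$ is not contractible. Then every single critic has $\mathcal E\ge1$.

(ii) For every $k\ge2$ there are a problem satisfying Assumption~\ref{as1}, with $n=m=k(k+1)$, and a constant $\eps_0>0$, such that every family of $k$ critics has $\mathcal E\ge\eps_0$.
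\end{thm}
\begin{proof}
(i) We follow the classical argument \cite{wilson}. Suppose that $H(x,\nabla v)<q(x)$ on $\D\setminus\{0\}$. Then $\nabla v\,F(x,u^*)<0$ there. Move $u^*$ slightly toward $k_0$ and use a partition of unity. This gives a smooth feedback near $\D\setminus\{0\}$ with $\nu>0$ and $\dot v<0$. In particular, $v$ attains its minimum over $\D$ only at $0$. Hence $\{x\in\D:v(x)\le c\}\subset\B$ for a small $c>0$. Multiply the closed-loop field by a smooth function with values in $[0,1]$ that vanishes near $0$ and equals $1$ on $\{x\in\D:v\ge c\}$. The resulting flow preserves $\D$ and carries it into $\B$ in finite time. So $\D$ is contractible.

(ii) Write $x=(P,y)\in\R^{k\times k}\times\R^k$ and $u=(u_P,u_y)$. Consider
\[
\mathcal M=\{(\xi\xi^\top,r\xi):\xi\in\R^k,\ \|\xi\|=1,\ |r|\le1\},
\]
which is a M\"obius band when $k=2$. Choose a smooth $\vartheta\ge0$, even in $y$, that vanishes exactly on $\mathcal M$. Let $Q$ and $R$ be identity matrices, and take
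\[
\zeta=0,\quad\rho(x)u=\vartheta(x)u+(0,PP^\top u_y),\quad s=9-\|x\|^2,\quad\alpha=1,\quad\Xi=0.
\]
Outside $\mathcal M$, the matrix $\rho$ is invertible. This gives parts (a) and (b) of Assumption~\ref{as1}. For part (c), a state in $\mathcal M$ can leave $\mathcal M$ in the direction $(0,\xi)$, and a state on $\partial\D$ can move radially inward. The set $\operatorname{int}\D\setminus\mathcal M$ is path connected, since $\mathcal M$ has codimension at least two. A smooth path in it to the origin is admissible when traversed slowly. By symmetry, $V(P,y)=V(P,-y)$.

Suppose that $k$ critics have $\mathcal E\le\eps$, where $0<\eps\le1/4$ and $2\eps\max_\D V<1$. On $\mathcal M$ we have $\|x\|\ge1$ and
\[
H(x,\nabla v_i)\ge\|x\|^2-\tfrac12(\nabla_yv_i\,\xi)^2.
\]
So every active critic has $|\nabla_yv_i\,\xi|\ge1$. Put $\phi_\xi(r)=\hat V(\xi\xi^\top,r\xi)$. Then $|\phi_\xi'|\ge1$ almost everywhere. Also, $\phi_\xi$ has no local minimum in $(-1,1)$, since every active critic would have zero slope there. By \eqref{cert} and symmetry,
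\[
|\phi_\xi(1)-\phi_\xi(-1)|\le4\eps\max_\D V<2,
\]
so $\phi_\xi$ is not monotone. It therefore has a unique maximizer $r^*(\xi)$ on $[-1,1]$, which is interior and depends continuously on $\xi$. The point $x^*(\xi)=(\xi\xi^\top,r^*(\xi)\xi)$ satisfies $x^*(-\xi)=x^*(\xi)$. The closed sets
\[
A_i=\{\xi:\ i\text{ is active at }x^*(\xi),\ \nabla_yv_i(x^*(\xi))\,\xi\ge1\},\qquad i=1,\dots,k,
\]
cover the unit sphere of $\R^k$, because the left derivative of $\phi_\xi$ at $r^*$ is nonnegative and is the slope of an active critic. None of them contains two antipodal points. This contradicts the Lyusternik--Shnirelman theorem: if $k$ closed sets cover the unit sphere of $\R^k$, one of them contains an antipodal pair \cite[Theorem~2.1.1]{mat}.
\end{proof}

\begin{remark}
A compact subset of $\R^n$ whose complement has a bounded component is not contractible. Hence, under Assumptions~\ref{as1} and \ref{as2}, the least number of critics in the presence of an enclosed obstacle is exactly two. The proof of (i) uses only one derivative, so it also shows that $V$ is not $C^1$ in that case.
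\end{remark}

\section{Conclusion and future work}
For a well-posed safety-embedded problem on a compact safe set with regular equilibria, two polynomial critics solve the constrained HJB equation to any uniform accuracy. They give safe, convergent and nearly optimal self-triggered control from every safe state. One critic cannot do so around an enclosed obstacle with small Bellman error, and degenerate equilibria can force arbitrarily many.

The construction uses exponentially separated length scales. It provides no useful bound on the degrees or on the constant $M$ in the inter-event time. Unbounded safe sets and targets without a stabilizable linearization, both of which occur in the simulations of \cite{source}, are not covered. It also remains open to find an online learning law that converges to a pair of critics with small Bellman error.

\appendix
\section{Proof of Lemma~\ref{lem:V}}\label{app}
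Choose $\delta_0>0$ with $s<-\delta_0$ on $\partial\D_1$, and let $\mathcal X_1=\{x\in\D_1:s(x)>-\delta_0\}$. This bounded open set is forward invariant under admissible controls, because $\dot s\ge-\alpha s$.

\emph{Smoothness near the origin.} We use the following classical result \cite{lukes,vds}. If the linearization is stabilizable and $Q,R\succ0$, the unconstrained HJB equation has a smooth solution $V_0$ near the origin, with $V_0(0)=0$, $\nabla V_0(0)=0$ and $\nabla^2V_0(0)\succ0$, whose feedback is locally exponentially stabilizing. Since $\nu(0,0)>0$, this feedback is admissible on a small sublevel neighborhood $\{V_0\le c\}$. So $V\le V_0$ there. Extend $V_0$ by the constant $c$ outside this neighborhood. The extension is Lipschitz, and its derivative along any trajectory is at least $-l$ almost everywhere. Trajectories of finite cost satisfy $\liminf\|x(t)\|=0$, so $V\ge V_0$ on the neighborhood. Choose $\B_{3r_0}(0)$ in its interior.

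\emph{Lipschitz continuity.} Let $x_0\in\mathcal X_1$ with $V(x_0)\le J$. Take an admissible pair $(x,u)$ from $x_0$ with cost at most $V(x_0)+\eta$, where $0<\eta\le1$. It reaches $\B$ at a time $T\le C_J$. From a nearby $x_0'\in\mathcal X_1$, apply
\[
u'=(1-\theta)u(t)+\theta k_0(x'),\qquad\theta=\min\{1,C_1\|x'-x(t)\|(1+\|u(t)\|)\}.
\]
We have $\nu(x',u)\ge-C\|x'-x\|(1+\|u\|)$. So \eqref{k0} makes $u'$ admissible for a sufficiently large fixed $C_1$. Furthermore, by convexity of $l$ in $u$,
\begin{align*}
\|u'-u\|&\le C\|x'-x\|(1+\|u\|)^2,\\
l(x',u')&\le l(x,u)+C\|x'-x\|(1+\|u\|).
\end{align*}
Since $\int_0^T(1+\|u\|)^2dt\le C_J$, Gronwall's inequality gives $\|x'(t)-x(t)\|\le C_J\|x_0'-x_0\|$ on $[0,T]$. If $C_J\|x_0'-x_0\|\le r_0$, then $x'(T)\in\B_{2r_0}(0)$, where $V$ is Lipschitz. Letting $\eta\to0$, we obtain
\[
V(x_0')\le V(x_0)+C_J'\|x_0'-x_0\|.
\]
Thus $\mathcal X=\{x\in\mathcal X_1:V(x)<\infty\}$ is open and contains $\D$. On it, $V$ is locally bounded and hence locally Lipschitz.

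\emph{The equation.} Let $V-\varphi$ have a local minimum at $y\in\mathcal X$, and put $p=\nabla\varphi(y)$. For a constant $u$ with $\nu(y,u)>0$, follow the trajectory backward from $y$ for a short time $t$. Dynamic programming gives
\[
-t\,pF(y,u)+o(t)\le V(x(-t))-V(y)\le t\,l(y,u)+o(t).
\]
Such inputs are dense in $\mathcal U(y)$, so $H(y,p)\ge0$.

Suppose that $H(y,p)>0$. Then, on a small ball about $y$, we have $H(x,\nabla\varphi)\ge c>0$ and $V-\varphi\ge V(y)-\varphi(y)$. By the Cauchy--Schwarz inequality, all admissible trajectories from $y$ with cost at most $V(y)+1$ stay in this ball for a common time $t_0>0$. Their cost is at least
\[
\int_0^{t_0}l\,dt+V(x(t_0))\ge V(y)+\int_0^{t_0}(l+\nabla\varphi\,F)\,dt\ge V(y)+ct_0.
\]
This contradicts the definition of $V(y)$. Hence $H(y,p)=0$. \qed

\end{document}
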